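# Row-Wise Error Bounds for Over-Specified Spectral Embeddings in Dense and Sparse Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks are usually embedded without knowing their latent dimension, and common advice is to keep too many eigenvectors rather than too few. Taing and Levin (2026) justified this advice for weighted networks with doubly stochastic noise variances and conjectured an extension to binary networks. We show that the conjecture is false in general and identify the phase transition that governs it. Let $D$ be the degree scale of a random dot product graph. For *diffuse* latent distributions, one surplus dimension gives a worst-vertex error of order $D^{-1/4}$, up to $\sqrt{\log n}$, whenever $D\gg\log^2n$. For *condensed* distributions satisfying a doubling condition, the error diverges at least as fast as $D^{1/4}$, up to logarithms. This can happen even in dense rank-one graphs with edge probabilities bounded away from 0 and 1. The two phases cover every distribution except a critical case. Both results rest on a column-wise perturbation bound that needs no spectral gap.

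## 1 Introduction

Spectral embedding represents each vertex by its coordinates in a few leading eigenvectors of the adjacency matrix. It is a standard first step in learning from networks (Athreya et al., 2018). Keeping too few eigenvectors loses signal. Keeping a few too many appears harmless, because the surplus coordinates are small on average. However, guarantees such as exact clustering need every vertex to be embedded accurately.

Formally, let $A$ be a random graph with edge probabilities $P=\rho XX^\top$, where the rows of $X\in\mathbb R^{n\times r}$ are latent positions. Let $\hat X_d$ be its $d$-dimensional adjacency spectral embedding. We study
$$
\mathrm{Err}_d:=\min_{O\in O(d)}\big\|\rho^{-1/2}\hat X_dO-[X,0]\big\|_{2\to\infty},\qquad d>r,
$$
and ask: (1) Does $\mathrm{Err}_d$ tend to zero? (2) At what rate, and for how sparse a graph? (3) Which property of the latent distribution decides?

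Taing and Levin (2026) proved consistency for weighted networks by showing that all non-signal eigenvectors are delocalized. Their proof needs a doubly stochastic variance profile. Binary networks rarely have one, since their variances are determined by $P$. Their Conjecture 1 proposes that this assumption can be relaxed. As they note, this would give consistency for binary random dot product graphs with $d>r$, provided $\rho$ does not vanish too quickly.

### 1.1 Our Contributions

Write $D=n\rho$. Section 2 classifies latent distributions as diffuse, condensed or critical by a deterministic fixed-point equation.

**Theorem (informal; see Theorems 3.1 and 4.1).** *Fix $d>r$. With high probability,*
$$
\begin{aligned}
cD^{-1/4}\le \mathrm{Err}_d&\le CD^{-1/4}\sqrt{\log n}&&\text{(diffuse, } D\gg\log^2n),\\
\mathrm{Err}_d&\ge cD^{1/4}/\log^4n&&\text{(condensed with doubling, } D\ge\log^{17}n).
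\end{aligned}
$$

**Diffuse phase.**

- We prove the conjectured consistency and find its rate up to $\sqrt{\log n}$.
- We obtain $\|u\|_\infty\le C\sqrt{\log n/n}$ for the surplus eigenvectors. The result allows sparsity, unequal variances and a large low-rank mean, and it holds at the spectral edge.

**Condensed phase.**

- We refute consistency, and hence the conjectured delocalization. Scalar positions $0.05+0.45\,\mathrm{Beta}(1,20)$ give a counterexample, even with $\rho=1$.
- We locate the transition explicitly for sparse rank-one graphs. For $\mathrm{Beta}(1,\beta)$ positions it occurs at $\beta=4$.

*Table 1: Bounds on non-signal eigenvectors. The function $g$ is defined in Section 2.*

| Source | Assumption | Bound on $\lVert u\rVert_\infty$ | Covers the edge? |
|---|---|---|---|
| Taing and Levin (2026) | doubly stochastic variances | $\le\mathrm{polylog}(n)/\sqrt n$ | Yes |
| Ajanki et al. (2017) | centered, dense, bounded $g$ | $\le n^{-1/2+\varepsilon}$ | Yes |
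| Dumitriu and Zhu (2019) | sparse, comparable variances | delocalized in the bulk | No |
| Theorem 3.2 | $D\gg\log^2n$, locally bounded $g$ | $\le C\sqrt{\log n/n}$ | Yes |
| Theorem 4.1 | condensed with doubling | $\ge c\sqrt\rho/\log^4n$ | Yes |

A related estimate is the column-wise low-rank perturbation bound of Liu et al. (2026). They keep the basis vector $e_j$ throughout their estimate. A column is then charged only for its own signal and for its own noise, seen through an independent projection. Their bound requires a gap at the truncation rank, and that gap is zero when $d>r$. We use their separation for the signal coordinates (Lemma 3.3). Theorem 3.4 has a similar separation, with the resolvent of the remaining columns in place of the projection. Each column's noise is then amplified by its own factor, and the phase is decided by whether these factors stay bounded.

### 1.2 Related Work

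Row-wise bounds for $d=r$ are well established (Lyzinski et al., 2014; Cape et al., 2019; Abbe et al., 2020). For $d>r$, Fishkind et al. (2013) control the fraction of misclustered vertices in block models, and Liao et al. (2026) study overestimated factor models with a regular spectral edge. The closest work is Taing and Levin (2026).

Schur complements and continuity arguments are the standard tools for local laws (Erdős et al., 2013; He et al., 2019). Ajanki et al. (2017, 2019) developed the fixed-point equation we use, including its stability operator and the importance of bounded solutions.

Localization at hubs was predicted by Nadakuditi and Newman (2013). Lee and Schnelli (2016) proved a related transition for Wigner matrices with an added diagonal potential. In our setting the transition comes from the variance profile alone. Our diagonal upper bound for the noise has the form of Lehner's (1999) variational formula, but we need more precision than the general theory of Brailovskaya and van Handel (2024) provides.

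## 2 Problem Setup and Preliminaries

**Notation.** We write $\ell=\log n$ and take $n$ large. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{2\to\infty}$ is the largest row norm. Products and reciprocals of vectors are entrywise. Constants $c,C$ do not depend on $n$. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$.

**Data.** Let $F$ be a fixed distribution with compact support $\mathcal X\subset\mathbb R^r$ and a nonsingular second moment matrix. Assume $0<\langle x,y\rangle<1$ for $F\otimes F$-almost every $(x,y)$. The rows $X_i$ are i.i.d. from $F$. Given $X$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$, and $A_{ii}=0$. Throughout, $\rho=\rho_n\le1$ and $D/\ell^2\to\infty$. Put
$$
H=A/\sqrt D,\qquad M=P/\sqrt D,\qquad W=H-\mathbb E[H\mid X].
$$
Then $H=M-\operatorname{diag}(M)+W$. Let $S_n=(\sigma_{ij})$ be the matrix of conditional variances of $W$. We have $\sigma_{ij}\le1/n$ and $|W_{ij}|\le D^{-1/2}$.

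For each fixed $k$, Hoeffding's inequality and Lei and Rinaldo (2015, Theorem 5.2) give
$$
X^\top X\succeq cnI,\qquad \|W\|\le C \tag{1}
$$
with probability $1-n^{-k}$. On this event, $H$ has $r$ signal eigenvalues of order $\sqrt D$. Its other eigenvalues and its column norms are bounded by a constant $C_H\ge2$.

**Embedding.** Order the eigenpairs $(\lambda_k,u_k)$ of $H$ by decreasing $|\lambda_k|$. The $k$-th column of $\hat X_d$ is $D^{1/4}|\lambda_k|^{1/2}u_k$.

**The limiting equation.** For a reference density $\varrho\in[0,1]$, define
$$
s(x,y)=\langle x,y\rangle(1-\varrho\langle x,y\rangle),\qquad S\varphi(x)=\int s(x,y)\varphi(y)\,dF(y).
$$
The operator $S$ has finite rank. Its kernel lies in $[0,1]$, is positive almost everywhere, and is 1-Lipschitz in each variable. Function norms are taken with respect to $F$.

**Proposition 2.1** (restated from Ajanki et al., 2019, Theorem 2.1). *For $z=E-\mathrm i\eta$ with $\eta>0$, the equation*
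$$
1/g=z-Sg \tag{2}
$$
*has a unique bounded solution with $\operatorname{Im}g>0$. It satisfies $\|g(z)\|_2\le2/|z|$ and $g_x(z)=\int(z-t)^{-1}d\nu_x(t)$, where the $\nu_x$ are symmetric probability measures on $[-2,2]$.*

Let $\tau$ be the right endpoint of the support of $\nu=\int\nu_x\,dF(x)$. The second moment of $\nu$ is $\iint s$, so $c\le\tau\le2$ uniformly in $\varrho$. By (2), $\nu_x$ is weakly continuous in $x$. Hence every $\nu_x$ is supported in $[-\tau,\tau]$.

Define the *margin* $V(x)=\lim_{\lambda\downarrow\tau}1/g_x(\lambda)\ge0$. Monotone convergence gives
$$
V=\tau-S(1/V),\qquad \|1/V\|_2\le2/\tau. \tag{3}
$$
In particular, $V$ is Lipschitz.

**Phases.** Let $T_\varphi$ be the operator on $L^2(F)$ with kernel $|\varphi(x)|s(x,y)|\varphi(y)|$, and set $\theta=\|T_{1/V}\|$.

**Lemma 2.2.** *We always have $\theta\le1$. If $\min V>0$, then $\theta=1$.*

The proof is in Appendix A.1. We call $(F,\varrho)$ **diffuse** if $\min V>0$ and **condensed** if $\theta<1$. The remaining case, $\min V=0$ and $\theta=1$, is **critical**.

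## 3 Surplus Dimensions in the Diffuse Phase

In this section $\rho_n\to\varrho$. Section 3.1 derives the embedding error from delocalization. Section 3.2 proves the column-wise bound, and Section 3.3 uses it to establish delocalization.

### 3.1 The Rate of the Over-Specified Embedding

**Theorem 3.1.** *If $(F,\varrho)$ is diffuse, then w.h.p., for all $r<d\le cn$,*
$$
c\sqrt{d-r}\,D^{-1/4}\le\mathrm{Err}_d\le C\sqrt{(d-r)\ell}\,D^{-1/4}.
$$

The main ingredient applies at any energy where $g$ is bounded.

**Theorem 3.2.** *Let $\mathcal E\subset\mathbb R$ be compact. Suppose that for some $K\ge1$,*
$$
\|g(E-\mathrm i\eta)\|_\infty\le K\qquad\text{for all }E\in\mathcal E,\ \eta>0.
$$
*Then there is $\delta>0$ such that, w.h.p., every unit eigenvector of $H$ with eigenvalue within $\delta$ of $\mathcal E$ satisfies $\|u\|_\infty\le C\sqrt{\ell/n}$.*

*Moreover, for each $\delta>0$ there is $c>0$ such that w.h.p. at least $cn$ eigenvalues of $H$ exceed $\tau-\delta$.*

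**Remark.** If $g$ is bounded everywhere, taking $\mathcal E=[-C_H,C_H]$ delocalizes all non-signal eigenvectors. Theorem 3.1 needs boundedness only from the edge outward.

The signal coordinates obey a standard estimate, proved in Appendix A.3.

**Lemma 3.3.** *W.h.p., $\min_{O\in O(r)}\|\rho^{-1/2}\hat X_rO-X\|_{2\to\infty}\le C\sqrt{\ell/D}$.*

*Proof of Theorem 3.1.* For $|E|\ge\tau$, the integral representation gives $|g_x(E-\mathrm i\eta)|\le1/V(x)$. Apply Theorem 3.2 with $\mathcal E=\{\tau\le|E|\le C_H\}$, decreasing $\delta$ so that $\delta\le\tau/2$. For $r<k\le cn$ we obtain
$$
\tau-\delta\le|\lambda_k|\le C_H,\qquad \|u_k\|_\infty^2\le C\ell/n.
$$
Each surplus coordinate of $\rho^{-1/2}\hat X_d$ therefore has square at most $C\ell/\sqrt D$. Together with Lemma 3.3, this proves the upper bound.

Since $[X,0]$ has rank $r$, the Eckart–Young theorem gives
$$
n\,\mathrm{Err}_d^2\ge\rho^{-1}\sqrt D\sum_{r<k\le d}|\lambda_k|,
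$$
which proves the lower bound. ∎

### 3.2 A Column-Wise Bound without a Spectral Gap

Let $G=(\operatorname{diag}\zeta-Y)^{-1}$, where every coordinate of $\zeta\in\mathbb C^n$ has the same imaginary part $-\eta\le-1/n$. We need two settings:

- **(I)** $Y=H$ and $\zeta=z\mathbf 1$, with $|z|$ bounded by a constant.
- **(II)** $Y=\pm W$, with no restriction on $\operatorname{Re}\zeta$.

We condition on an $X$ satisfying (1). The parameter $\zeta$ ranges over a deterministic set that has an $n^{-10}$-net of polynomial size in the supremum norm.

**Theorem 3.4.** *Fix $k$. With probability $1-n^{-k}$, the following holds for all such $\zeta$ and all $\gamma\ge1$. Suppose*
$$
|G_{ij}|\le|G_{ii}|\le\gamma\ \text{ for all }i,j,\qquad \xi:=\frac{\gamma\ell}{\min(n\eta,\sqrt D)}\le1. \tag{4}
$$
*Put $y=n^{-1}\operatorname{Im}\operatorname{tr}G$ and $\bar G^2=n^{-1}\sum_j|G_{jj}|^2$. Then, for all $i$,*
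$$
\max_{j\ne i}|G_{ij}|\le C\sqrt\xi\,|G_{ii}|, \tag{5}
$$
$$
\Big|\frac1{G_{ii}}-\zeta_i+\sum_j\sigma_{ij}G_{jj}\Big|\le C\Big(\sqrt{\frac{\ell y}{n\eta}}+\frac{\ell}{n\eta}+\frac{(1+\bar G)\ell}{\sqrt D}\Big). \tag{6}
$$

*Proof.* Fix $i$. Let $B$ be the resolvent with row and column $i$ deleted, padded with zeros. Write $h=Ye_i=\mu+w$, where $\mu$ is the mean and $w$ is the noise. Then $w$ is independent of $B$. Schur's formulas read
$$
\frac1{G_{ii}}=\zeta_i-h^\top Bh,\qquad Ge_i=G_{ii}(e_i+Bh),\qquad B=G-\frac{Ge_ie_i^\top G}{G_{ii}}. \tag{7}
$$
We also use $\eta\|Ge_j\|^2=\operatorname{Im}G_{jj}$, and the same identity for $B$. Under (4), these give
$$
\begin{gathered}
|B_{jm}|\le2|G_{jj}|,\qquad \|Be_j\|^2\le2\gamma/\eta,\qquad \|B\|\le1/\eta,\\
\sum_j|B_{jj}-G_{jj}|\le1/\eta,\qquad \|B\|_F^2\le ny/\eta+\eta^{-2}.
\end{gathered} \tag{8}
$$

*The column's noise.* For a fixed matrix $Q$, with polynomially small failure probability of any prescribed order,
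$$
\|Qw\|\le C\Big(\sqrt{\frac\ell n}\|Q\|_F+\frac\ell{\sqrt D}\max_j\|Qe_j\|\Big). \tag{9}
$$
If $Q$ is also symmetric, then
$$
\begin{aligned}
\Big|w^\top Qw-\sum_j\sigma_{ij}Q_{jj}\Big|\le C\Big(&\frac{\sqrt\ell}{n}\|Q\|_F+\frac\ell n\|Q\|+\frac{\ell^{3/2}}{\sqrt{nD}}\max_j\|Qe_j\|\\
&+\frac{\ell^2}{D}\max_{j,m}|Q_{jm}|+\sqrt{\frac{\ell}{nD}\sum_j|Q_{jj}|^2}\Big).
\end{aligned} \tag{10}
$$
Here (9) is the matrix Bernstein inequality. In (10), the diagonal part is Bernstein's inequality. The off-diagonal part is the inequality for bounded canonical U-statistics of order two (Giné et al., 2000, Theorem 3.3), combined with decoupling (de la Peña and Montgomery-Smith, 1995).

Condition on $B$. Apply (9) to $e_j^\top B$ and $\mu^\top B$, and apply (10) to $B$. Take a union bound over $i$, $j$ and the net. Since $\|B\|\le n$, the inequalities extend to every $\zeta$ with a negligible additive error $1/n$.

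Substituting (8) gives $\|Bw\|_\infty\le C\sqrt\xi$. It also bounds $|w^\top Bw-\sum_j\sigma_{ij}G_{jj}|$ by the right side of (6). By (7), this settles setting (II), where $\mu=0$.

*The column's signal.* In setting (I), let a prime denote deletion of vertex $i$. The signal column is a small combination of the other signal columns:
$$
\mu=M'a,\qquad a=X'(X'^\top X')^{-1}X_i,\qquad \|a\|\le C/\sqrt n.
$$
Put $b=(z-H'+M')a$. Then $\|b\|\le C/\sqrt n$ by (1), and $B\mu=Bb-a$. Hence
$$
\|B\mu\|\le\frac C{\eta\sqrt n},\qquad \|B\mu\|_\infty\le C\sqrt{\frac\gamma{n\eta}}.
$$
Since $\|\mu\|\le1$,
$$
|\mu^\top B\mu|=|b^\top B\mu-\mu^\top a|\le\frac C{n\eta}+\frac C{\sqrt n}.
$$
Finally, (9) gives $|\mu^\top Bw|\le C\ell/(n\eta)+C\ell/\sqrt D$. All of these contributions fit within (5) and (6). ∎

### 3.3 Proof of Theorem 3.2

We need only qualitative stability of (2), which requires no information about the shape of $\nu$ near its edge. The proof is in Appendix A.2.

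**Lemma 3.5.** *Let $\mathcal E,K$ be as in Theorem 3.2, and fix $\eta_1>0$. There is $\delta_0>0$ with the following property. Let $E\in\mathcal E$ and $0<\eta'\le\eta_1$. Suppose $\eta\mapsto q_\eta\in C(\mathcal X)$ is continuous on $[\eta',\eta_1]$ and satisfies*
$$
\operatorname{Im}q_\eta\ge0,\qquad\|q_\eta\|_\infty\le3K,\qquad\|1/q_\eta-(E-\mathrm i\eta)+Sq_\eta\|_\infty\le\delta_0.
$$
*Then $\|q_\eta\|_\infty\le3K/2$ throughout.*

*Proof of Theorem 3.2.* Fix a small $\delta>0$. W.h.p., the points $X_j$ are $\delta$-dense in $\mathcal X$, and their empirical distribution is within Wasserstein distance $\delta$ of $F$.

Let $E\in\mathcal E$ and $|\lambda-E|\le\delta$. Use setting (I) with $z=\lambda-\mathrm i\eta$, and decrease $\eta$ from $\eta_1=2C_H$ to $\eta_0=C_1\ell/n$. At $\eta_1$ we have $|G_{ii}|<1$, and (7) gives $|G_{ij}|\le|G_{ii}|/2$ for $j\ne i$.

Let $[\eta',\eta_1]\subset[\eta_0,\eta_1]$ be the maximal interval on which (4) holds with $\gamma=2K$. Choose $C_1$ large in terms of $K$ and $\delta$. On this interval, (5) then gives $|G_{ij}|\le|G_{ii}|/2$ for $j\ne i$, and the right side of (6) is at most $\delta$. Define
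$$
\frac1{q_\eta(x)}=E-\mathrm i\eta-\frac1n\sum_js(x,X_j)G_{jj}.
$$
The right side is $2K$-Lipschitz in $x$ and has negative imaginary part. At $X_i$ it is within $3\delta$ of $1/G_{ii}$. For small $\delta$, it follows that $\|q_\eta\|_\infty\le3K$, that $q_\eta$ is $18K^3$-Lipschitz, and that
$$
|q_\eta(X_i)-G_{ii}|\le18K^2\delta.
$$
Replacing the empirical distribution by $F$ shows that the residual in Lemma 3.5 is at most $C(K)\delta\le\delta_0$. That lemma gives $|G_{ii}|\le3K/2+18K^2\delta<2K$.

Both resolvent conditions in (4) have improved strictly, so $\eta'=\eta_0$ by continuity. If $\lambda$ is an eigenvalue with unit eigenvector $u$, then
$$
u(i)^2\le\eta_0\operatorname{Im}G_{ii}(\lambda-\mathrm i\eta_0)\le2KC_1\ell/n.
$$

For the last assertion, use the same construction on the segment $[-1,1]-\mathrm i\eta_1$, where (4) holds automatically. The residual can be made arbitrarily small. Compactness and uniqueness (Appendix A.2) then show that $n^{-1}\operatorname{tr}G$ is uniformly close to $\int g\,dF$ there. Thus the empirical spectral distribution lies w.h.p. in any fixed weak neighborhood of $\nu$. Since $\nu((\tau-\delta,\infty))>0$, the assertion follows. ∎

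## 4 Surplus Dimensions in the Condensed Phase

We now show that a constant fraction of the first surplus eigenvector lies on the vertices of smallest margin. Section 4.1 states the result and its main tool. Section 4.2 gives the proof.

### 4.1 Divergence of the Error by a Diagonal Bound on the Noise

Let $\Phi(t)=F(\{V\le t\})$.

**Theorem 4.1.** *Suppose $D\ge\ell^{17}$ and $|\rho-\varrho|\le D^{-1/2}$. Assume $\theta\le1-c_0$ and $\Phi(2t)\le C_0\Phi(t)$ for all $t>0$. Then w.h.p. there is a set $J$ of vertices with*
$$
|J|\le C\ell^8/\rho,\qquad\sum_{i\in J}u_{r+1}(i)^2\ge c.
$$
*Consequently, $\mathrm{Err}_d\ge cD^{1/4}/\ell^4$ for every $d>r$. The constants depend only on $F,c_0,C_0$, so $\varrho$ may vary with $n$.*

**Remark.** One can always take $\varrho=\rho$, and one can take $\varrho=0$ if $\rho\le n^{-1/3}$. The doubling condition holds whenever $\Phi(t)\asymp t^\beta$ near zero. For constant $\rho$, the result is tight up to logarithms, since (1) and Lemma 3.3 give $\mathrm{Err}_d\le Cn^{1/4}$.

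A bound on $\|W\|$ cannot tell us where an eigenvector lives. We therefore bound $W$ by a diagonal matrix, with a separate allowance for each column.

The precision of this bound matters. By (3), $\Phi(t)\le Ct^2$, so locating the mass in $\{V\le t\}$ guarantees a surplus coordinate of size $D^{-1/4}/t$. We thus need $t\ll D^{-1/4}$. The general bounds of Brailovskaya and van Handel (2024) carry an error of about $D^{-1/6}$. The next result works down to $t=\ell^4D^{-1/2}$.

**Theorem 4.2.** *Condition on $X$ as in Section 3.2. Let $p,f\in\mathbb R^n$ satisfy, for a constant $C_2$,*
$$
\frac13\le p_i\le\frac{\sqrt D}{\ell^4},\qquad\frac1n\sum_ip_i^2\le C_2,\qquad1\le f_i\le C_2,\qquad S_n(p^2f)\le f-\frac12.
$$
*Then w.h.p., for either sign,*
$$
L:=\operatorname{diag}(1/p+S_np)\mp W\succ0.
$$
*Moreover, with $\eta=1/(\ell\sqrt n)$, the matrix $G=(L-\mathrm i\eta)^{-1}$ satisfies $G_{ii}=(1+o(1))p_i$ and $G_{ij}=o(p_i)$, uniformly over $i\ne j$.*

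*Proof sketch.* Replace $p$ by $\alpha p$ and increase $\alpha$ from nearly zero to one. Theorem 3.4 controls the resolvent along this path. A weighted expectation bound then prevents any eigenvalue from crossing zero. The full proof is in Appendix B.

### 4.2 Proof of Theorem 4.1

#### 4.2.1 Constructing Two Trial Vectors

Let $t$ be the smallest number with $t\ge\ell^4/\sqrt D$ and $n\Phi(t)\ge\ell^2$. Doubling and $\Phi(2)=1$ give a polynomial lower bound on $\Phi$ near zero, so $t\to0$.

If $t=\ell^4/\sqrt D$, then $n\Phi(t)\le Cnt^2=C\ell^8/\rho$. Otherwise, minimality and doubling give $n\Phi(t)\le C\ell^2$.

Put $t'=C_3t$, where the constant $C_3\ge2$ is chosen below, and let $J=\{i:V(X_i)\le t'\}$. By doubling and Chernoff's inequality, w.h.p. $|J|\le C\ell^8/\rho$, and at least $r+1$ vertices have margin at most $t$.

Since $\theta\le1-c_0$, the function $\psi=(I-T_{1/V})^{-1}(1/V)$ is nonnegative and has bounded $L^2$ norm. Then $f=1+S(\psi/V)$ satisfies
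$$
1\le f\le C_f,\qquad S(f/V^2)=f-1.
$$
Choose a constant $\varepsilon>0$ such that $\varepsilon C_f\le1/2$ and $(f-1)/(1-\varepsilon C_f)^2\le f-3/4$. Define
$$
p_1=\frac1{V+t},\qquad
p_2=\begin{cases}1/t',&V\le t',\\ 1/(V-\varepsilon t'f),&V>t'.\end{cases}
$$
Both functions lie in $[1/3,1/t]$ and are at most $1/((1-\varepsilon C_f)V)$. Hence each satisfies $\|p\|_2\le C$ and $S(p^2f)\le f-3/4$.

We also have
$$
p_1\ge\frac1V-\frac t{V^2},\qquad p_2\le\frac1V+\frac{\varepsilon t'f}{(1-\varepsilon C_f)V^2}.
$$
Applying $S$ and using (3) gives
$$
\frac1{p_1}+Sp_1\ge\tau-Ct,\qquad
\frac1{p_2}+Sp_2\le\begin{cases}\tau+2t',&V\le t',\\ \tau-\frac34\varepsilon t',&V>t'.\end{cases} \tag{11}
$$

Identify a function with its vector of values at the $X_j$. For a fixed bounded $\varphi$, Bernstein's inequality conditional on $X_i$ gives, w.h.p. for all $i$,
$$
|(S_n\varphi)_i-S\varphi(X_i)|\le C\Big(\sqrt{\frac\ell n}\|\varphi\|_2+\frac\ell n\|\varphi\|_\infty+\frac{\|\varphi\|_1}{\sqrt D}\Big).
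$$
Since $t\ge\ell^4/\sqrt D$, this is $o(t)$ for $\varphi=p$ and $o(1)$ for $\varphi=p^2f$. Likewise $n^{-1}\sum_ip(X_i)^2\le C$. Thus Theorem 4.2 applies to both trial vectors, and (11) holds with $S_n$ in place of $S$, up to $o(t)$.

#### 4.2.2 Locating the Eigenvalue and the Eigenvector

First apply Theorem 4.2 to $L=\operatorname{diag}(1/p_1+S_np_1)-W$. Choose $r+1$ vertices with margin at most $t$. On these vertices, $\operatorname{Re}G$ has diagonal entries at least $(1-o(1))/(2t)$ and off-diagonal entries $o(1/t)$. Also,
$$
\operatorname{Re}G=L(L^2+\eta^2)^{-1}\preceq L^{-1}.
$$
By interlacing, $L$ has $r+1$ eigenvalues at most $3t$. By (11), $W$ has $r+1$ eigenvalues at least $\tau-Ct$. Since $H\succeq W-D^{-1/2}I$, we conclude that
$$
\tau-Ct\le|\lambda_{r+1}|\le C_H.
$$

Let $u=u_{r+1}$. Its eigenvalue equation gives $\|Mu\|\le C$. The nonzero eigenvalues of $M$ are at least $c\sqrt D$, so $0\le u^\top Mu\le C/\sqrt D$. Therefore $|u^\top Wu|\ge\tau-C_4t$, for a constant $C_4\ge1$ that does not depend on $C_3$.

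Now apply Theorem 4.2 to $p_2$, with both signs. Writing $m=\sum_{i\in J}u(i)^2$, we get
$$
\tau-C_4t\le|u^\top Wu|\le\tau-\tfrac12\varepsilon t'(1-m)+3t'm.
$$
Taking $C_3=4C_4/\varepsilon$ yields $m\ge\varepsilon/16$.

Some vertex therefore has $u(i)^2\ge c\rho/\ell^8$. Its row in $\rho^{-1/2}\hat X_d$ has norm at least $cD^{1/4}/\ell^4$, which tends to infinity. Rotations preserve this norm, while $\|X_i\|\le1$. This proves the theorem. ∎

## 5 Worked Examples

**Supports of dimension at most two.** Suppose $\int\|x-y\|^{-2}dF(y)=\infty$ for every $x\in\mathcal X$. This holds if every small ball of radius $t$ centered in $\mathcal X$ has mass at least $ct^2$. It covers finitely supported $F$, that is, block models.

Such an $F$ is diffuse, since a zero of the Lipschitz function $V$ would contradict (3).

If also $\min s>0$, then $g$ is bounded everywhere, by an argument of Ajanki et al. (2019). Indeed, $\|T_g\|\le1$ (Lemma A.1) gives $\|g\|_2^2\le1/\min s$, so $1/g$ is Lipschitz uniformly in $z$. If $1/g_{x_k}(z_k)\to0$ with $x_k\to x$, Fatou's lemma makes the integral above finite, a contradiction. Hence all non-signal eigenvectors are delocalized.

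**Sparse rank-one graphs.** Let $\mathcal X\subset[0,1]$, $b=\max\mathcal X$ and $\varrho=0$. The phase is condensed, critical or diffuse according as
$$
\int\frac{x^3}{(b-x)^2}\,dF\quad\text{is less than, equal to, or greater than}\quad\int x\,dF.
$$
To see this, use (3) to write $V(x)=a(w-x)$, where $w\ge b$ and $a^2=\int x/(w-x)\,dF$. Since $\theta=\int x^2/V^2\,dF$,
$$
a^2w(1-\theta)=\int x\,dF-\int\frac{x^3}{(w-x)^2}\,dF.
$$
The right side is strictly increasing in $w$. If $w>b$, the phase is diffuse and the right side vanishes by Lemma 2.2, so it is negative at $b$. If $w=b$, it is nonnegative, and it is positive exactly when $\theta<1$.

For $\mathrm{Beta}(1,\beta)$, the ratio of the two integrals is $6/((\beta-1)(\beta-2))$ when $\beta>2$, and is infinite otherwise. Thus, for $\ell^{17}/n\le\rho\le n^{-1/3}$ and fixed $d>r$, the error tends to zero if $\beta<4$ and to infinity if $\beta>4$.

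**A counterexample that includes dense graphs.** Let $x=\xi/2$, where $\xi\in(0,1]$ has essential supremum one, and let $\varrho\in[0,1]$ be arbitrary. Direct calculation gives
$$
s(x,y)\le\big(1-\tfrac23(1-\xi)\big)s(\tfrac12,y),\qquad s(\tfrac12,y)\ge\tfrac38y.
$$
Since $S(1/V)(1/2)\le\tau$ and $V\le\tau$, we obtain $V(x)\ge\frac23\tau(1-\xi)$ and $\tau^2\ge\frac3{16}\mathbb E\xi$. Using $s(x,y)\le xy$,
$$
\theta\le\int\frac{x^2}{V^2}\,dF\le\frac{3\,\mathbb E[\xi^2/(1-\xi)^2]}{\mathbb E\xi}.
$$
For $\xi=0.1+0.9\,\mathrm{Beta}(1,20)$, this bound equals
$$
21\Big(\frac{1000}{729}-\frac{400}{171}+1\Big)<0.7.
$$
Lemma 2.2 then forces $V(1/2)=0$. Hence $V\asymp1-\xi$ and $\Phi(t)\asymp t^{20}$ on $(0,2]$, uniformly in $\varrho$.

Theorem 4.1 therefore applies whenever $D\ge\ell^{17}$. At $\rho=1$, all edge probabilities lie in $[1/400,1/4]$. The one-dimensional embedding has error $O(\sqrt{\log n/n})$, while the two-dimensional embedding has error at least $cn^{1/4}/\log^4n$.

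## 6 Conclusion

Whether surplus dimensions are harmless in a binary network depends on its latent distribution. In the diffuse phase, the embedding stays consistent at rate $D^{-1/4}$, up to $\sqrt{\log n}$. In the condensed phase, one extra dimension makes the worst-vertex error diverge. Both conclusions come from analyzing the perturbation one column at a time.

We have not treated the critical case or condensed distributions without doubling. We have also not optimized the logarithmic factors in Theorem 4.1.

## A Omitted Items in Sections 2 and 3

For $z=E-\mathrm i\eta$ with $\eta\ge0$, a *solution at $z$* means a function $q\in C(\mathcal X)$ with $\operatorname{Im}q\ge0$ and $q(z-Sq)=1$.

**Lemma A.1.** *Every non-real solution satisfies $\|T_q\|\le1$. At each $z$, at most one solution satisfies $\|T_q\|\le1$.*

*Proof.* Taking imaginary parts gives $\operatorname{Im}q=|q|^2(\eta+S\operatorname{Im}q)$. If $q$ is not real, then $\psi=\operatorname{Im}q/|q|$ is positive almost everywhere and $T_q\psi\le\psi$. Schur's test proves the first claim.

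Suppose $q,q'$ are solutions with $\|T_q\|,\|T_{q'}\|\le1$. Their difference satisfies $\Delta=qq'S\Delta$. Put $v=|\Delta|$ and $\kappa=|q/q'|^{1/2}$. The AM–GM inequality and the two norm bounds give
$$
\begin{aligned}
\langle v,Sv\rangle&\le\tfrac12\langle v\kappa,S(v\kappa)\rangle+\tfrac12\langle v/\kappa,S(v/\kappa)\rangle\\
&\le\int\frac{v^2}{|qq'|}\,dF=\int v|S\Delta|\,dF\le\langle v,Sv\rangle.
\end{aligned}
$$
Suppose $v\not\equiv0$. Equality in the first step forces $\kappa=1$ on $\{v>0\}$. Equality in the last step forces $\Delta$ to have constant argument, so $qq'>0$ on that set. Thus $q'=\bar q$ there. Both imaginary parts are nonnegative, so $q'=q$ there, a contradiction. ∎

### A.1 Proof of Lemma 2.2

Lemma A.1 gives $\|T_{g(z)}\|\le1$. Let $z\to\lambda>\tau$, and then let $\lambda\downarrow\tau$. Monotone convergence gives $\theta\le1$.

Suppose $\min V>0$ and $\theta<1$. Then $I-V^{-2}S$ is injective on $C(\mathcal X)$, hence invertible because $S$ has finite rank. The implicit function theorem extends $1/V$ to an analytic solution of (2) near $z=\tau$, real for real $z$.

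This extension agrees with $g$ for real $z$ slightly above $\tau$, and hence also in the lower half-plane. Stieltjes inversion shows that $\nu$ has no mass near $\tau$, contradicting the definition of $\tau$. ∎

### A.2 Proof of Lemma 3.5

We first record a compactness property. Suppose $q_k$ are uniformly bounded with $\operatorname{Im}q_k\ge0$, that $z_k\to z$, and that $\|1/q_k-z_k+Sq_k\|_\infty\to0$. Since $S$ has finite rank, a subsequence converges uniformly to a solution at $z$.

Apply this to $g(z_k)$. By Lemma A.1, $g$ extends continuously to $\mathcal E-\mathrm i[0,\eta_1]$, with $\|T_g\|\le1$ throughout.

Suppose the lemma fails. Take violating paths $q^k$ with residuals tending to zero and energies $E_k\to E$. The distance
$$
\|q^k_\eta-g(E_k-\mathrm i\eta)\|_\infty
$$
tends to zero at $\eta_1$, by compactness and uniqueness. It exceeds $K/2$ somewhere on each path.

For each $\epsilon\in(0,K/2)$, choose points where this distance equals $\epsilon$ and pass to a subsequence. We obtain a solution at some $E-\mathrm i\eta$, at distance $\epsilon$ from $g(E-\mathrm i\eta)$. By Lemma A.1 it must be real, so $\eta=0$.

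Fix a small $\epsilon_0$. The solutions obtained for $\epsilon\in[\epsilon_0,2\epsilon_0]$ form an infinite precompact set. Let $q$ be an accumulation point. Normalizing $q'-q=qq'S(q'-q)$ and letting $q'\to q$ shows that 1 is an eigenvalue of $T_q$. Since $q\ne g(E)$, Lemma A.1 also gives $\|T_q\|>1$. The kernel is nonnegative, so this norm is an eigenvalue. Thus $T_q$ has two eigenvalues at least 1.

Letting $\epsilon_0\to0$, the same holds for $T_{g(E)}$, counted with multiplicity. But its norm is at most 1, and its top eigenvalue is simple by the Perron–Frobenius–Jentzsch theorem. This is a contradiction. ∎

### A.3 Proof of Lemma 3.3

We combine the column-wise split with the leave-one-out method of Abbe et al. (2020). Put $Z=A-P$, so $\|Z\|\le C\sqrt D$. Let $U,\Lambda$ contain the top $r$ eigenpairs of $A$, and set
$$
\Pi=UU^\top,\qquad a=\max_i\|\Pi Ze_i\|,\qquad b=n^{-1/2}+a/D.
$$
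Since $\Lambda\succeq cDI$, we have $\|\Pi e_j\|\le C\|\Pi Ae_j\|/D\le Cb$.

Let $A_i$ be $A$ with row and column $i$ replaced by those of $P$, and let $\Pi_i$ be its top-$r$ projection. The Davis–Kahan theorem gives
$$
\|\Pi-\Pi_i\|\le C\|(A-A_i)\Pi\|/D\le C(a/D+b/\sqrt D).
$$
In particular, $\max_j\|\Pi_ie_j\|\le Cb$. Given $X$, the projection $\Pi_i$ is independent of $Ze_i$. By (9),
$$
\|\Pi Ze_i\|\le\|\Pi_iZe_i\|+\|\Pi-\Pi_i\|\|Ze_i\|\le C(\sqrt{\rho\ell}+\ell b+a/\sqrt D).
$$
Maximizing over $i$ and using $D\gg\ell$ gives $a\le C\sqrt{\rho\ell}$.

Finally,
$$
\rho^{-1/2}\hat X_r=XQ+\rho^{-1/2}ZU\Lambda^{-1/2},\qquad Q=\rho^{1/2}X^\top U\Lambda^{-1/2}.
$$
We have $Q^\top Q=I+O(D^{-1/2})$, so $Q$ is within $O(D^{-1/2})$ of an orthogonal matrix. Each row of the second term has norm at most $C\sqrt{\ell/D}$. ∎

## B Omitted Items in Section 4

We prove Theorem 4.2 for $W$. The argument for $-W$ is identical. Put $\gamma=\sqrt D/\ell^4$ and $\eta=1/(\ell\sqrt n)$. For $\alpha\in[n^{-2},1]$, define
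$$
L_\alpha=\operatorname{diag}\big(1/(\alpha p)+\alpha S_np\big)-W,\qquad G=(L_\alpha-\mathrm i\eta)^{-1}.
$$
This path is $Cn^4$-Lipschitz, so setting (II) of Theorem 3.4 applies. The failure probabilities below can be made $n^{-k}$ for any fixed $k$.

### B.1 Controlling the Resolvent along the Path

Let
$$
\delta_i=\frac1{G_{ii}}-\frac1{\alpha p_i},\qquad\Delta=\max_i\frac{|\delta_i|}{f_i}.
$$
At $\alpha=n^{-2}$ we have $L_\alpha\succeq(n/2)I$. By (7), $\Delta=O(n^{-1/2})$ and $G_{ij}/G_{ii}=O(1/n)$ for $j\ne i$.

Suppose that at some $\alpha$,
$$
\Delta\le\ell^3/\sqrt D,\qquad |G_{ij}|\le|G_{ii}|\ \text{ for all }j\ne i. \tag{12}
$$
Then $p_i|\delta_i|=O(1/\ell)$. Hence
$$
G_{ii}=(1+o(1))\alpha p_i,\qquad |G_{ii}-\alpha p_i|\le(1+o(1))p_i^2f_i\Delta.
$$
It follows that $y\le C\Delta$ and $\bar G\le C$. Also, (4) holds with $3\gamma$ in place of $\gamma$, and $\xi=O(\ell^{-2})$. By (6) and the assumption on $f$,
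$$
|\delta_i|\le(1+o(1))\big(f_i-\tfrac12\big)\Delta+C\sqrt{\Delta\ell^2/\sqrt D}+C\ell^2/\sqrt D.
$$
Since $1\le f_i\le C_2$, this implies $\Delta\le C\ell^2/\sqrt D$. By (5), $|G_{ij}|\le(C/\ell)|G_{ii}|$.

Both conditions in (12) improve strictly. By continuity, these estimates hold along the whole path. At $\alpha=1$, they prove the theorem's claims about $G$.

### B.2 The Effect of Deleting One Column

Fix $\alpha$. Let $B_i$ be the resolvent with vertex $i$ deleted, and let $w_i=We_i$. Define
$$
N=n+\|G\|_F^2,\qquad N_i=n+\|B_i\|_F^2,\qquad \bar N=\max_iN_i,\qquad\beta=\max_i(1+\|B_iw_i\|^2).
$$
By (7) and the estimates of B.1,
$$
\|Ge_i\|^2=|G_{ii}|^2(1+\|B_iw_i\|^2),\qquad\|B_ie_j\|\le4\gamma\sqrt\beta,\qquad\|G-B_i\|_F\le2\gamma\beta. \tag{13}
$$
Applying (9) to $B_i$ gives
$$
\sqrt\beta\le C\sqrt{\ell\bar N/n}+C\ell\gamma\sqrt{\beta/D}.
$$
The last term is $o(\sqrt\beta)$, so $\beta\le C\ell\bar N/n$.

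By (8) and $y\le C\ell^2/\sqrt D$, we also have $\bar N\le Cn^2\ell^3/D$. Substituting in (13) yields $\|G-B_i\|_F\le C\ell^{-3/2}\sqrt{\bar N}$. Since $|\sqrt{N_i}-\sqrt N|\le\|G-B_i\|_F$, we obtain
$$
N_i=(1+O(\ell^{-3/2}))N,\qquad\sum_j\sigma_{ij}\|B_ie_j\|^2\le\sum_j\sigma_{ij}\|Ge_j\|^2+o(N/n). \tag{14}
$$

### B.3 Excluding a Zero Crossing

Let $\phi(x)=\min\{1,x/(n\ell)\}^{\ell}$. On the event above, (14) gives $\phi(N_i)=(1+o(1))\phi(N)$. Set
$$
v_i=\mathbb E\big[\phi(N)\|Ge_i\|^2\big],\qquad \bar v=\frac1n\mathbb E[\phi(N)N]=\mathbb E\phi(N)+\frac1n\sum_iv_i.
$$
All integrands here and below are deterministically bounded by a fixed power of $n$. The exceptional event therefore contributes at most $n^{-30}$ if $k$ is large enough.

By (13),
$$
v_i\le(1+o(1))p_i^2\,\mathbb E\big[\phi(N_i)(1+\|B_iw_i\|^2)\big]+n^{-30}.
$$
The vector $w_i$ has independent centered entries and is independent of $B_i$. Taking its expectation replaces $\|B_iw_i\|^2$ by $\sum_j\sigma_{ij}\|B_ie_j\|^2$. Using (14),
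$$
v_i\le(1+o(1))p_i^2\big(\mathbb E\phi(N)+(S_nv)_i+o(\bar v)+Cn^{-30}\big).
$$

Let $\kappa=\max_iv_i/(p_i^2f_i)$. The hypotheses give $(S_nv)_i\le\kappa(f_i-1/2)$ and $\bar v\le\mathbb E\phi(N)+C\kappa$. Hence
$$
\kappa\le(1-c)\kappa+C\big(\mathbb E\phi(N)+n^{-30}\big).
$$
It follows that $\bar v\le C_5(\mathbb E\phi(N)+n^{-30})$, so
$$
\mathbb E[\phi(N)(N-C_5n)]\le n^{-28}.
$$
The integrand is always at least $-C_5n(C_5/\ell)^\ell$, and it is at least 1 when $N\ge n\ell$. Therefore $\Pr(N\ge n\ell)\le2n^{-28}$.

An eigenvalue of $L_\alpha$ in $[-\eta,\eta]$ would force $N\ge1/(2\eta^2)=n\ell^2/2$. Take a union bound over a grid of $\alpha$ with spacing $n^{-10}$. Because the path is $Cn^4$-Lipschitz, w.h.p. $L_\alpha$ is nonsingular along the whole path. It starts positive definite, so $L_1\succ0$. ∎
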